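# Turning the Risk Dial: Preference Reversals under the Nested Entropic Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

The nested entropic criterion encodes risk preference in one scalar $\beta$, which is commonly chosen by a sweep. We ask how often the ranking of two policies can reverse along such a sweep. With $S$ states, the answer is $2^{\Theta(S)}$ for every fixed rational discount factor and reward grid. The lower bound holds in any interval of $\beta$, with a single binary decision whose two actions generate the same reward process. If only reversals of margin $\varepsilon$ count and the state space is unrestricted, the answer is $\kappa^{-1}\log(1/\varepsilon)+O(\log\log(1/\varepsilon))$, where $\kappa$ is an explicit ratio of elliptic integrals. The static entropic objective allows strictly fewer reversals. The same constant governs the design of sweeps: $n$ well-placed evaluations recover the risk profile of a policy to error $O(e^{-\kappa n})$, and no adaptive choice improves this exponent. We also show that exact policy comparison is PosSLP-hard at every fixed $\beta\neq0$, and that certifying optimality over an interval is coNP-hard.

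## 1 Introduction

Exponential utility lets a reinforcement learning agent express its attitude to risk through one number $\beta$ (Howard & Matheson, 1972). In discounted problems the certainty equivalent is often applied one step at a time. The resulting nested entropic criterion has a contractive Bellman operator and stationary optimal policies (Bäuerle & Jaśkiewicz, 2018). Jonnalagadda et al. (2026) build an actor-critic on this criterion, sweep seven values of $\beta$, and present smooth control by $\beta$ as its main advantage. They also show that the two placements of the discount in the Bellman operator differ by a *chord gap*, which they bound as a bias.

We ask what a sweep can miss. **How often can the ranking of two policies reverse as $\beta$ moves through an interval?** The chord gap is central to the answer. It acts as a squaring operation, and a Markov chain can apply it repeatedly.

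Our main contributions are:

- **Reversals and model size:** $5n+4$ states suffice for $2^n$ reversals. An exponential upper bound holds for rational discounts and rewards.
- **Reversals and margin:** we determine the largest number of reversals of margin $\varepsilon$, with its leading constant, for both the nested and the static criterion.
- **Exact comparison:** policy evaluation can simulate arithmetic circuits, which gives PosSLP-hardness and coNP-hardness.
- **Sweeping $\beta$:** an explicit grid recovers a policy's value over a whole interval at the optimal geometric rate.

## 2 Related Work

The closest work concerns the static objective. Marthe et al. (2025) show that a finite-horizon MDP has finitely many breakpoints in $\beta$, bound their spacing through advantages, and give an algorithm whose cost depends on their number. Bäuerle et al. (2026) study analyticity and policy stability for the static discounted objective. Hau et al. (2023) discretize the risk level to optimize EVaR. For the nested criterion, recent guarantees concern learning at one fixed $\beta$ (Bahrami et al., 2026). We know of no earlier bound on nested reversals or on the number of risk levels a nested sweep needs.

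For undiscounted total reward, Baier et al. (2023) solve the exact entropic threshold problem for MDPs in polynomial time on their small algebraic instances. In robust MDPs, where the ambiguity sets are part of the input, PosSLP-complete problems (arXiv:2612.22698) and coNP-hard policy comparison (Engelen et al., 2026) are known. Our reductions use an ordinary transition kernel and one scalar risk parameter.

Several tools are borrowed. Multiplication by second differences appears in Lin et al. (2017), and repeated folding in Telgarsky (2016). Miltzow & Schmiermann (2021) simulate squaring with curved constraints at doubly exponentially small scale. Etessami & Yannakakis (2009) encode arithmetic circuits in recursive Markov chains. Our encoding of satisfiability follows the idea of Plaisted (1984) and Perrucci & Sabia (2007). Sector arguments are standard for zero-free regions (Barvinok, 2016). The rate $e^{-\kappa n}$ is classical for the class of all bounded analytic functions (Fisher & Micchelli, 1980), and Hale & Trefethen (2008) use the same conformal map for quadrature. What is new here is that nested values lie in this class, up to a change of variable, and are rich enough to attain its rate.

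## 3 Risk Profiles

Consider a finite MDP with rewards in $[0,1]$, discount $\gamma\in(0,1)$ and initial state $s_0$. We write $\sigma,\tau$ for stationary deterministic policies. The nested value of $\sigma$ is the unique solution of
$$U_\beta(s)=r(s,\sigma(s))+\frac{\gamma}{\beta}\log\mathbb E\big[e^{\beta U_\beta(s')}\mid s,\sigma(s)\big],$$
with the risk-neutral value at $\beta=0$.

Put $b=\beta/(1-\gamma)$. The *risk profile* of $\sigma$ is $u_\sigma(b)=(1-\gamma)U_\beta(s_0)\in[0,1]$. Its static counterpart is $\bar u_\sigma(b)=b^{-1}\log\mathbb E[e^{b(1-\gamma)R}]$, where $R$ is the discounted return.

Let $P$ and $r_s$ be the kernel and rewards under $\sigma$. The variables $x_s=e^{\beta U_\beta(s)}$ lie between $1$ and $e^b$ and satisfy
$$x_s=e^{(1-\gamma)b\,r_s}\Big(\sum_{s'}P_{ss'}x_{s'}\Big)^{\gamma},\qquad x_{s_0}=e^{b\,u_\sigma(b)}.\tag{1}$$
An absorbing state with reward $r$ has $x=e^{br}$.

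A *window* is a compact interval $I$ of values of $b$, of length $\ell>0$. We write $B=\max_{b\in I}|b|$. The positive constants $c,C$ depend only on $\gamma$ and $I$ and may change from line to line.

**Definition 1.** Two policies have $N$ *reversals of margin $\varepsilon>0$* in $I$ if there are $b_0<\dots<b_N$ in $I$ at which $u_\sigma-u_\tau$ alternates in sign and has absolute value at least $\varepsilon$.

**Lemma 1.** *Each $x_s$ extends to a zero-free holomorphic function on $\Sigma=\{b\in\mathbb C:|\operatorname{Im}b|<\pi\}$, with $|x_s(b)|\le\max(1,e^{\operatorname{Re}b})$. In particular, the Taylor series of $U_\beta$ at zero converges for $|\beta|<\pi(1-\gamma)$. No larger radius works for all MDPs.*

Appendix A gives the proof. The geometry of this strip supplies our constant. With $K(k)=\int_0^{\pi/2}(1-k^2\sin^2\theta)^{-1/2}d\theta$, define
$$k=\tanh^2(\ell/8),\qquad \kappa=\frac{\pi K(\sqrt{1-k^2})}{4K(k)}.\tag{2}$$
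We have $\kappa\sim\pi^2/\ell$ for long windows and $e^\kappa\sim16/\ell$ for short ones.

## 4 Preference Reversals

### 4.1 Reversals in a Model of Given Size

An MDP is a *single-decision MDP* if the only choice is between two actions at $s_0$ and the only cycles are absorbing states.

**Theorem 1.**

*(a) For every $\gamma\in(0,1)$, window $I$ and $n\ge1$, there is a single-decision MDP with $5n+4$ states and rewards in $\{0,\frac12,1\}$ whose two actions have $2^n$ reversals of margin $e^{-C2^n}$ in $I$. The two actions induce the same law of the reward sequence.*

*(b) Let $\gamma=p/q$ with $p,q$ positive integers, and let all rewards be multiples of $1/m$. In an MDP with $S$ states, two risk profiles are either identical or agree at no more than $mq^{2S}$ real points.*

In (a), every criterion that depends only on the law of the rewards is indifferent between the actions. They differ only in when uncertainty is resolved, to which recursive preferences are sensitive (Kreps & Porteus, 1978). Nevertheless, the nested-optimal action changes $2^n$ times.

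Discounting is essential. In an undiscounted problem of horizon $T$, the quantity $e^{\beta U_\beta}$ is a polynomial of degree at most $mT$ in $e^{\beta/m}$, so there are at most $mT$ reversals. Appendices B.1 and B.2 prove the theorem.

### 4.2 Reversals of a Given Margin

The margins in Theorem 1 are tiny, and the next result shows that they must be. Let $N_I(\varepsilon)$ be the largest number of reversals of margin $\varepsilon$ in $I$, over all finite MDPs with discount $\gamma$ and all pairs of policies. Define $\bar N_I(\varepsilon)$ in the same way for static profiles.

**Theorem 2.** *For every $\gamma\in(0,1)$ and window $I$, as $\varepsilon\to0$,*
$$N_I(\varepsilon)=\frac{\log(1/\varepsilon)}{\kappa}+O\big(\log\log(1/\varepsilon)\big),\qquad \bar N_I(\varepsilon)\sim\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

The leading constant depends only on the length of the window in $b$. Nested profiles therefore oscillate more than static profiles can on any finite state space. By Theorem 1(a), only $O(\log\log(1/\varepsilon))$ states are needed to reach order $\log(1/\varepsilon)$. Appendices A.2 and C give the proof.

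### 4.3 Exact Comparison

PosSLP asks whether a straight-line program over $\{+,-,\times\}$, started from $1$, computes a positive integer. It captures polynomial-time exact arithmetic over the reals (Allender et al., 2009).

Call a window *rational* if it excludes zero and $e^{b/2}$ is rational at both endpoints. Every window contains a rational window, and every $b\neq0$ lies in one.

**Theorem 3.** *Fix $\gamma\in(0,1)$. The following statements hold under polynomial-time many-one reductions, for single-decision MDPs with rational transition probabilities and rewards in $\{0,\frac12,1\}$.*

*(a) For each fixed $\beta\neq0$, deciding which action is better is PosSLP-hard.*

*(b) For each fixed rational window $I$, deciding whether a given action is optimal for every $b\in I$ is coNP-hard.*

Thus one exact greedy step of risk-sensitive policy iteration is PosSLP-hard, however small $|\beta|$ is. At $\beta=0$ the same step only requires solving a linear system. Appendix B.3 gives the proof.

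## 5 A Procedure for Sweeping $\beta$

Let $E_\kappa$ be the interior of the ellipse with foci $\pm1$ whose semiaxes sum to $e^\kappa$. With $k$ and $\kappa$ as in (2), Schwarz's map
$$y\mapsto\sqrt k\,\operatorname{sn}\!\big(\tfrac{2K(k)}{\pi}\arcsin y;\,k\big)$$
takes $E_\kappa$ conformally onto the unit disc. It is real on the real axis and takes $[-1,1]$ onto $[-\sqrt k,\sqrt k]$ (see Hale & Trefethen, 2008).

If $b_c$ is the midpoint of $I$, then $b\mapsto\tanh((b-b_c)/4)$ takes $\Sigma$ onto the same disc and $I$ onto the same interval. Composing it with the inverse of Schwarz's map gives a conformal map $\varphi:\Sigma\to E_\kappa$ that takes $I$ increasingly onto $[-1,1]$. Define also
$$\Psi_b(u)=(1+e^{b/2})^{-2}\int_0^ue^{bv}\,dv .$$

> **Algorithm 1** Conformal Sweep
>
> **Require:** a policy $\sigma$, a window $I$ and a budget $n\ge2$.
> 1. Set $b_j=\varphi^{-1}\big(\cos\frac{j\pi}{n-1}\big)$ for $0\le j<n$.
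> 2. Evaluate $u_\sigma(b_j)$ for each $j$.
> 3. Find the polynomial $p$ of degree less than $n$ with $p(\varphi(b_j))=\Psi_{b_j}(u_\sigma(b_j))$.
> 4. **Return** the function sending $b\in I$ to the $u\in[0,1]$ that minimizes $|\Psi_b(u)-p(\varphi(b))|$.

**Theorem 4.** *Algorithm 1 recovers $u_\sigma$ on $I$ with uniform error at most $Ce^{-\kappa n}$, where $C$ depends only on $I$. Conversely, consider any deterministic procedure that sees only $n$ values of the profile, at adaptively chosen real points. On some finite MDP its uniform error on $I$ is at least $cn^{-5}e^{-\kappa n}$.*

For the range $|\beta|\le1-\gamma$ we have $\ell=2$ and $e^\kappa\approx8.2$. Each further evaluation then divides the error bound by about eight, whatever the number of states. Appendices A.2 and C.2 give the proof.

## 6 Conclusion

The nested entropic criterion can reverse the ranking of two policies exponentially often in the size of the model, and exact rankings are hard to certify. Only logarithmically many reversals can exceed a given margin, and a sweep of logarithmic size resolves the profiles to that margin.

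These results concern the exact criterion and fixed policies. The optimal value is a maximum of profiles and is not covered by Theorem 4. The base of the exponential in Theorem 1 remains open, as does an upper bound $2^{O(S)}$ that is uniform over real discounts and rewards.

**Broader Impact Statement.** This work is theoretical. It bears on how reliably a risk setting can be validated from a finite sweep.

## A Analytic Continuation and Upper Bounds

We continue value iteration into the complex plane and then approximate the result by polynomials.

### A.1 The Zero-Free Strip

*Proof of Lemma 1.* Iterate (1) from $x\equiv1$, using principal powers. For $b\in\Sigma$, the sector
$$\Gamma_b=\{\rho e^{it\operatorname{Im}b}:\rho>0,\ t\in[0,1]\}$$
is convex and avoids $(-\infty,0]$.

Suppose all coordinates of an iterate lie in $\Gamma_b$. Their average under row $s$ then has argument $t\operatorname{Im}b$ for some $t\in[0,1]$. The next iterate has argument $((1-\gamma)r_s+\gamma t)\operatorname{Im}b$ at $s$, so it also lies in $\Gamma_b$. By induction, every iterate is holomorphic and zero-free on $\Sigma$.

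The bound $W=\max(1,e^{\operatorname{Re}b})$ is preserved because $|e^{(1-\gamma)br_s}|\le W^{1-\gamma}$. For real $b$ the iterates converge, since (1) is a $\gamma$-contraction in $\log x$. Vitali's theorem gives locally uniform convergence on $\Sigma$. The limit equals $1$ at $b=0$, so it is zero-free by Hurwitz's theorem. Hence $b^{-1}\log x_s$ is holomorphic on $\Sigma$.

For sharpness, let $s_0$ have reward zero and move with equal probabilities to absorbing states with rewards $0$ and $1$. Its profile $\frac\gamma b\log\frac{1+e^b}2$ is unbounded near $\pm i\pi$. ∎

### A.2 Chebyshev Approximation

We use Theorem 8.2 of Trefethen (2013). If $f$ is holomorphic on $E_\kappa$ with $|f|\le M$, its interpolant of degree $d$ at the points $\cos(j\pi/d)$ has error at most $4Me^{-\kappa d}/(e^\kappa-1)$ on $[-1,1]$.

*Proof of the upper bounds in Theorems 2 and 4.* Define the holomorphic function
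$$F_\sigma(b)=\frac{x_{s_0}(b)-1}{b\,(1+e^{b/2})^2},\qquad b\in\Sigma.$$
Since $\operatorname{Re}e^{b/2}>0$ on $\Sigma$, we have $|1+e^{b/2}|^2\ge1+e^{\operatorname{Re}b}$. Lemma 1 gives $|F_\sigma|\le2/|b|$. The maximum principle on the unit disc then gives $|F_\sigma|\le2$ throughout $\Sigma$.

On $I$ we have $F_\sigma(b)=\Psi_b(u_\sigma(b))$. Moreover, $\partial_u\Psi_b\ge e^{-B}(1+e^{B/2})^{-2}$ for $u\in[0,1]$.

**Sweep.** The interpolation bound for $F_\sigma\circ\varphi^{-1}$ gives $|F_\sigma-p\circ\varphi|\le Ce^{-\kappa n}$ on $I$. Projection onto the range of $\Psi_b$ does not increase this error, and inverting $\Psi_b$ costs a constant factor.

**Nested reversals.** Suppose there are $N\ge2$ reversals of margin $\varepsilon$. Then $F_\sigma-F_\tau$ alternates at $N+1$ points with magnitude at least $c\varepsilon$. It is within $Ce^{-\kappa N}$ of a real polynomial of degree $N-1$ in $\varphi$. Such a polynomial cannot alternate strictly at $N+1$ points. Hence $\varepsilon\le Ce^{-\kappa N}$.

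**Static reversals.** The function
$$f_\sigma(b)=\int_0^{\bar u_\sigma(b)}e^{bv}dv=\mathbb E\int_0^{(1-\gamma)R}e^{bv}dv$$
has all derivatives bounded by $e^B$ on $I$. Its Taylor polynomial of degree $N-1$ at $b_c$ has error at most $e^B\ell^N/N!$. The same alternation argument gives
$$\varepsilon\le C\ell^N/N!.\tag{3}$$
∎

## B The Chord Gap as a Squaring Gate

We first describe how a chain stores and squares signed numbers. We then build the examples for Theorems 1 and 3.

A *signal* on a set of states is a real vector $\boldsymbol\nu$ with zero sum. Its *value* is $\nu=\boldsymbol\nu\cdot x$. If $\boldsymbol\mu$ is a probability vector with $|\boldsymbol\nu|\le\boldsymbol\mu$ entrywise, then $\boldsymbol\mu\pm\boldsymbol\nu$ are transition rows. Put $M=\boldsymbol\mu\cdot x\in[e^{-B},e^B]$. States with these rows and reward zero have $x=(M\pm\nu)^\gamma$.

To *read out* $\boldsymbol\nu$, we add an initial state with reward zero and two actions with rows $\boldsymbol\mu\pm\boldsymbol\nu$. By the mean value theorem,
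$$u_+(b)-u_-(b)=\frac\gamma b\log\frac{M+\nu}{M-\nu}=\frac{2\gamma}{\xi}\cdot\frac{\nu}{b}\quad\text{for some }\xi\in[e^{-B},e^B].\tag{4}$$
At $b=0$ we interpret $\nu/b$ by continuity.

For $|\nu|\le M$, define
$$\psi_M(\nu)=2M^\gamma-(M+\nu)^\gamma-(M-\nu)^\gamma.$$
This is twice the chord gap of Jonnalagadda et al. (2026) for a fair lottery, written in exponential coordinates. The binomial series gives $\psi_M(\nu)=M^\gamma\sum_{j\ge1}\omega_j(\nu/M)^{2j}$. Here $\omega_j=-2\binom{\gamma}{2j}>0$, $\omega_1=\gamma(1-\gamma)$ and $\sum_j\omega_j=2-2^\gamma<1$. Thus $\psi_M$ is even and increasing in $|\nu|$, and
$$\psi_M(\nu)\le M^{\gamma-2}\nu^2,\qquad 0\le\psi_M(\nu)-\omega_1M^{\gamma-2}\nu^2\le M^{\gamma-4}\nu^4.\tag{5}$$

### B.1 Folding

*Proof of Theorem 1(a).* After shrinking $I$, we may assume it is rational. Put $y=e^{b/2}$ and let $[y_-,y_+]$ be its range on $I$. We build layers of states. Layer $j$ carries two signals $\mathbf a_j,\mathbf d_j$ with values $a_j,d_j$, and $\boldsymbol\mu_j$ denotes the uniform distribution on it.

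**Layer 0.** Take three absorbing states with rewards $0,\frac12,1$, so that $x=(1,y,y^2)$. Set
$$d_0=\eta(y-1),\qquad a_0=d_0\,\frac{2y-y_--y_+}{y_+-y_-}.$$
Both polynomials vanish at $y=1$, so their coefficient vectors are signals. Choose the rational number $\eta$ so that all coefficients have magnitude at most $\frac15$ and $0<d_0\le e^{-2B}/2$ on $I$. The ratio $t_0=a_0/d_0$ runs from $-1$ to $1$ on $I$.

**Layer $j+1$.** Take five states with reward zero and the following rows into layer $j$:
$$\boldsymbol\mu_j,\quad\boldsymbol\mu_j+\mathbf a_j,\quad\boldsymbol\mu_j-\mathbf a_j,\quad\boldsymbol\mu_j+\mathbf d_j,\quad\boldsymbol\mu_j-\mathbf d_j .$$
Define
$$\mathbf a_{j+1}=\tfrac1{10}(2,-2,-2,1,1),\qquad\mathbf d_{j+1}=\tfrac1{10}(2,0,0,-1,-1).$$
These entries have magnitude at most $\frac15$, so the construction can continue. With $M=\boldsymbol\mu_j\cdot x$, equation (1) gives
$$d_{j+1}=\tfrac1{10}\psi_M(d_j),\qquad t_{j+1}:=\frac{a_{j+1}}{d_{j+1}}=\frac{2\psi_M(a_j)}{\psi_M(d_j)}-1 .$$

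**Doubling.** By induction, $d_j>0$ and $|t_j|\le1$ on $I$, and $t_j$ is continuous. We have $t_{j+1}=1$ wherever $t_j=\pm1$, and $t_{j+1}=-1$ wherever $t_j=0$. Between a point with $t_j=1$ and a point with $t_j=-1$ lies a zero of $t_j$. Hence $t_n$ takes the values $\pm1$ alternately at $2^n+1$ points.

**Margin.** By (5), $cd_j^2\le d_{j+1}\le e^{2B}d_j^2$. Therefore
$$e^{-C2^j}\le d_j\le e^{-2B}2^{-2^j}\quad\text{on }I.\tag{6}$$
Read out $\mathbf a_n$ against $\boldsymbol\mu_n$. The MDP has $5n+4$ states, and (4) and (6) give $2^n$ reversals of margin $e^{-C2^n}$.

**Equal reward laws.** The five rows of layer $n$, weighted by $\mathbf a_n$, sum to zero. Both actions therefore give the same state distribution after two steps. The two preceding rewards are zero. ∎

### B.2 Counting Ties

*Proof of Theorem 1(b).* List the variables of both policies as $x_1,\dots,x_{2S}$, with the corresponding block-diagonal kernel $P$. Put $y=e^{b/m}$ and $r_s=k_s/m$. Raising (1) to the power $q$ gives
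$$x_s^q=y^{(q-p)k_s}\Big(\sum_{s'}P_{ss'}x_{s'}\Big)^p.$$
Give $y$ weight $1$ and each $x_s$ weight $m$. Replacing the left side by the right side lowers the degree in $x$. It does not raise the weight, because $k_s\le m$. Thus every monomial $x^\alpha$ is a combination of the monomials $x^{\alpha'}$ with all exponents below $q$, and the coefficient of $x^{\alpha'}$ is a polynomial in $y$ of degree at most $m(|\alpha|-|\alpha'|)$. A negative degree bound means that the coefficient is zero.

Let $v$ be the positive vector of these $q^{2S}$ reduced monomials. Let $h(y)$ be the difference between the two policies' values of $x_{s_0}$. Then $hv=A(y)v$ for a polynomial matrix with
$$\deg A_{\alpha\alpha'}\le m(1+|\alpha|-|\alpha'|).$$
The terms $|\alpha|-|\alpha'|$ cancel along any permutation, so each principal minor of order $j$ has degree at most $mj$. All coefficients of $\chi(y,Z)=\det(Z-A(y))$ therefore have degree at most $mq^{2S}$ in $y$. Since $h$ is an eigenvalue, $\chi(y,h(y))=0$.

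Write $\chi=Z^j\chi_1$ with $\chi_1(y,0)\not\equiv0$. If the profiles differ, the zeros of $h$ are isolated by Lemma 1. By continuity, $\chi_1(y,h(y))=0$ for all $y>0$. Every tie is a zero of $h$ and hence a root of $\chi_1(y,0)$. ∎

### B.3 Simulating Arithmetic Circuits

**Lemma 2.** *Fix $\gamma$ and a rational window $I$. Suppose a straight-line program of length $n$ computes $f\in\mathbb Z[t]$ from $1$ and $t$. In polynomial time one can construct an MDP of the form in Theorem 3 for which the following holds. There is a map $t(\cdot)$ from $I$ onto $[-1,1]$ such that $u_+(b)-u_-(b)$ has the sign of $f(t(b))$ whenever $|f(t(b))|\ge1$.*

*Proof.* All norms are maximum norms.

**Normal form.** Use $w=n+2$ registers, starting from $v^0=(1,t,0,\dots,0)$. Each step writes one new register and copies the others. The first register stays equal to $1$. Every update can therefore be written as
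$$v^{j+1}_i=L(v^j)L'(v^j),$$
where the linear forms $L,L'$ depend on $(i,j)$ and each has coefficients of total magnitude at most $2$. Since $4\|v^{j+1}\|\le(4\|v^j\|)^2$, we have $\|v^j\|\le\Lambda/4$ for $|t|\le1$ and $j\le n$, where $\Lambda=2^{2^{n+1}}$.

**Construction.** Start with $n_0\ge1$ folding layers from Appendix B.1. Put $t(b)=t_{n_0}(b)$ and $\lambda_0=d_{n_0}/4$. The signals
$$\mathbf z^0=(\mathbf d_{n_0}/4,\ \mathbf a_{n_0}/4,\ 0,\dots,0)$$
have values $z^0=\lambda_0v^0$. Their entries are at most one quarter of the uniform weight on their layer, and we maintain this property.

Given $\mathbf z^j$ on a layer with uniform distribution $\boldsymbol\mu$, create four states with reward zero for each register $i$. Their rows are
$$\boldsymbol\mu\pm(L-L')(\mathbf z^j)\qquad\text{and}\qquad\boldsymbol\mu\pm(L+L')(\mathbf z^j),$$
which are probability vectors. Let $\mathbf z_i^{j+1}$ equal $1/(16w)$ on the first two states, $-1/(16w)$ on the last two, and zero elsewhere. With $M=\boldsymbol\mu\cdot x$, the estimate (5) gives
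$$z_i^{j+1}=\frac{\psi_M((L+L')(z^j))-\psi_M((L-L')(z^j))}{16w}=\theta_j\big[L(z^j)L'(z^j)+E_i\big].$$
Here $|E_i|\le C\|z^j\|^4$. The factor $\theta_j=\omega_1M^{\gamma-2}/(4w)\in(0,e^{2B}]$ is the same for all registers.

**Error.** Put $\lambda_{j+1}=\theta_j\lambda_j^2$ and write $z^j=\lambda_j(v^j+\delta^j)$, so that $\delta^0=0$. By (6), $0<\lambda_j\le\lambda_0\le2^{-2^{n_0}}$. As long as $\|\delta^j\|\le1$,
$$\|\delta^{j+1}\|\le4(2\|v^j\|+1)\|\delta^j\|+C\lambda_0^2\Lambda^4\le3\Lambda\|\delta^j\|+C\lambda_0^2\Lambda^4.$$
Induction gives $\|\delta^j\|\le C\lambda_0^2\Lambda^4(4\Lambda)^j$, provided this bound stays below $1$. We have $\log_2(\Lambda^4(4\Lambda)^n)=O(4^n)$. Taking $n_0=2n+n_1$ for a sufficiently large constant $n_1$ makes the bound at most $\frac12$ for all $j\le n$.

Read out the output register, exchanging the actions if $I$ is negative. Equation (4) proves the claim. The MDP has $O(n^2)$ states, and its probabilities have $O(\log n)$ bits. ∎

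*Proof of Theorem 3.* **(a)** Choose a rational window containing $\beta/(1-\gamma)$. Given a program for an integer $Z$, apply Lemma 2 to the constant $f=2Z-1$.

**(b)** Take a 3-CNF formula with $n$ variables and $m$ clauses, each involving three distinct variables. Associate the factor $1-X_i$ with a positive literal and $1+X_i$ with a negative literal. Let $\Phi(X)$ be the sum over clauses of the product of their three factors. It is multilinear, and at a vertex of $[-1,1]^n$ it equals eight times the number of violated clauses.

Let $Q$ be the least power of two with $Q\ge8m$, and let $T_j$ denote the Chebyshev polynomials. Put
$$f(t)=\Phi\big(T_Q(t),T_{Q^2}(t),\dots,T_{Q^n}(t)\big)-4.$$
The identity $T_{2j}=2T_j^2-1$ gives a program of polynomial length for $f$.

If the formula is unsatisfiable, then $\Phi\ge8$ on the cube, so $f\ge4$ on $[-1,1]$.

Otherwise, let $X_i=(-1)^{\epsilon_i}$ be a satisfying vertex, with $\epsilon_i\in\{0,1\}$, and put $\theta=\pi\sum_i\epsilon_iQ^{-i}$. Modulo $2\pi$, the angle $Q^i\theta$ is within $\pi/(Q-1)$ of $\pi\epsilon_i$. At $t=\cos\theta$, each clause therefore has one factor at most $\pi/(Q-1)$, and its other factors are at most $2$. This gives $f(t)\le4\pi m/(Q-1)-4\le-2$.

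By Lemma 2, action $+$ is optimal throughout $I$ exactly when the formula is unsatisfiable. ∎

## C Lottery Mixtures and Lower Bounds

We show that signals on one layer of lotteries reproduce Chebyshev polynomials in $\varphi$ at nearly the smallest possible cost. Both nested lower bounds follow.

### C.1 Representing Chebyshev Polynomials

For $\lambda\in[-1,1]$, *lottery $\lambda$* is a state with reward zero. It moves to an absorbing state of reward $1$ with probability $(1-\lambda)/2$, and otherwise to one of reward $0$. Put $\zeta=\tanh(b/4)$, so that $e^{b/2}=(1+\zeta)/(1-\zeta)$. Then
$$x_\lambda=\Big(\frac{1+\lambda}2+\frac{1-\lambda}2e^b\Big)^\gamma=(1-\zeta)^{-2\gamma}(1-2\lambda\zeta+\zeta^2)^\gamma.\tag{7}$$
Let $W(b)=(1-\zeta)^{-2\gamma}\zeta/b$. This function is continuous and positive on $\mathbb R$.

**Lemma 3.** *For each $n\ge1$ there are signals $\boldsymbol\nu_0,\dots,\boldsymbol\nu_n$ on a finite set of lotteries with $\sum_j\|\boldsymbol\nu_j\|_1\le Cn^5e^{\kappa n}$, such that the functions $h_j(b)=\boldsymbol\nu_j\cdot x/b$ satisfy*
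$$\Big|\frac{h_j(b)}{W(b)}-T_j(\varphi(b))\Big|\le\frac1{4(n+1)}\qquad(b\in I).$$

*Proof.* **Step 1 (Target coefficients).** The map $b\mapsto\zeta$ takes $\Sigma$ conformally onto the unit disc, and $|T_j|\le e^{\kappa n}$ on $E_\kappa$ for $j\le n$. Hence
$$\zeta\,T_j(\varphi(b))=\sum_{i\ge1}g_{ji}\zeta^i$$
with real coefficients satisfying $|g_{ji}|\le e^{\kappa n}$.

**Step 2 (A polynomial basis).** Write $(1-2\lambda\zeta+\zeta^2)^\gamma=\sum_{i\ge0}G_i(\lambda)\zeta^i$. For $\lambda\in[-1,1]$, the left side is holomorphic in the disc and bounded by $4$. Thus $|G_i|\le4$ on $[-1,1]$.

We have $G_0=1$. Differentiating in $\lambda$ gives $G_i'=-2\gamma\,C^{(1-\gamma)}_{i-1}$ for $i\ge1$, where $C_i^{(a)}$ are the Gegenbauer polynomials. In particular, $G_i$ has degree exactly $i$.

For $a>0$, the $C_i^{(a)}$ are orthogonal for the weight $(1-\lambda^2)^{a-1/2}$, with squared norms
$$\frac{\pi2^{1-2a}\,\Gamma(i+2a)}{i!\,(i+a)\,\Gamma(a)^2}$$
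(Szegő, 1975, §4.7). At $a=1-\gamma$ these are at least $c(i+1)^{-2\gamma}$.

Let $p=\sum_{i\le D}p_iG_i$, and let $\|\cdot\|$ be the supremum norm on $[-1,1]$. Orthogonality applied to $p'$, together with Markov's inequality $\|p'\|\le D^2\|p\|$, gives
$$|p_i|\le Ci^\gamma\|p'\|\le CD^3\|p\|\qquad(1\le i\le D).$$

**Step 3 (Matching coefficients).** On polynomials of degree at most $D$, the functional $p\mapsto\sum_{i=1}^Dg_{ji}p_i$ has norm at most $CD^4e^{\kappa n}$. The unit ball of the dual space is the convex hull of the signed point evaluations, since that hull is compact and has support function $\|\cdot\|$. The functional is therefore represented by a finitely supported $\boldsymbol\nu_j$ with $\|\boldsymbol\nu_j\|_1\le CD^4e^{\kappa n}$. It annihilates $G_0=1$, so $\boldsymbol\nu_j$ is a signal.

**Step 4 (Tail).** The function
$$\sum_\lambda\boldsymbol\nu_j(\lambda)(1-2\lambda\zeta+\zeta^2)^\gamma-\zeta\,T_j(\varphi(b))$$
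has vanishing Taylor coefficients through order $D$. Its remaining coefficients have magnitude at most $CD^4e^{\kappa n}$. On $I$ we have $|\zeta|\le\rho:=\tanh(B/4)<1$. Dividing by $\zeta$ and using (7) bounds the error in the lemma by
$$CD^4e^{\kappa n}\rho^D/(1-\rho).$$
Taking $D$ to be a sufficiently large constant multiple of $n$ proves both claims. ∎

### C.2 Nested Lower Bounds

*Proof of the nested lower bounds in Theorems 2 and 4.* Put $Z=\sum_j\|\boldsymbol\nu_j\|_1$ and $\boldsymbol\mu=Z^{-1}\sum_j|\boldsymbol\nu_j|$. For $\alpha\in[-1,1]^{n+1}$, read out the signal $Z^{-1}\sum_j\alpha_j\boldsymbol\nu_j$ against $\boldsymbol\mu$.

Write $h_\alpha=\sum_j\alpha_jh_j$. By (4), the difference $u_+-u_-$ has the sign of $h_\alpha$, and on $I$ it satisfies
$$|u_+-u_-|\ge cn^{-5}e^{-\kappa n}\,|h_\alpha/W|.\tag{8}$$
By Lemma 3, $h_\alpha/W$ is within $\frac14$ of $\sum_j\alpha_jT_j\circ\varphi$ on $I$.

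**Reversals.** Take $\alpha=(0,\dots,0,1)$. The function $T_n\circ\varphi$ equals $\pm1$ alternately at $n+1$ points of $I$. This gives $n$ reversals of margin $cn^{-5}e^{-\kappa n}$. Hence
$$\kappa N_I(\varepsilon)\ge\log(1/\varepsilon)-5\log\log(1/\varepsilon)-C$$
for small $\varepsilon$. Appendix A.2 gives the matching upper bound.

**Sweeps.** Run the procedure on the chain whose initial row is $\boldsymbol\mu$, and let $b_1,\dots,b_n$ be its queries. The $n$ linear equations $h_\alpha(b_i)=0$ have a solution with $\|\alpha\|_\infty=1$. Both profiles $u_\pm$ then agree with that chain's profile at every query, including a query at zero. The procedure therefore returns the same function on both.

Every Chebyshev coefficient of a polynomial has magnitude at most twice its supremum norm. Thus $\|\sum_j\alpha_jT_j\|\ge\frac12$, and $|h_\alpha/W|\ge\frac14$ somewhere in $I$. By (8), the procedure errs by at least $cn^{-5}e^{-\kappa n}$ on one of the two profiles. ∎

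### C.3 Static Lower Bound

*Proof of the static lower bound in Theorem 2.* Take absorbing states with rewards $j/(N+1)$ for $0\le j\le N+1$, and put $y=e^{\gamma b/(N+1)}$. An initial state with reward zero and row $\boldsymbol\mu$ has $\mathbb E[e^{b(1-\gamma)R}]=\sum_j\mu_jy^j$.

The range of $y$ on $I$ lies in $[e^{-B},e^B]$ and has length at least $c/N$. Let $A$ map this range affinely onto $[-1,1]$. The coefficients of $A$ have magnitude at most $CN$, and those of $T_N$ have total magnitude at most $3^N$. Hence the coefficients of $(y-1)T_N(A(y))$ sum to zero and have total magnitude at most $(CN)^N$.

Normalize them to a signal with $\|\boldsymbol\nu\|_1=1$, and give the two actions the rows $|\boldsymbol\nu|\pm\boldsymbol\nu$. Equation (4) holds for the static profiles with the factor $\gamma$ omitted and with $\nu=\sum_j\boldsymbol\nu(j)y^j$. Since $(y-1)/b\ge c/N$ on $I$, we obtain $N$ reversals of margin $(CN)^{-N-1}$.

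Together with (3), this shows that the largest margin $\varepsilon_N$ permitting $N$ static reversals satisfies $\log(1/\varepsilon_N)\sim N\log N$. Inverting this relation gives the stated asymptotics of $\bar N_I(\varepsilon)$. ∎
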